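\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hD}{\widehat D}

\title{A post-hoc test for local dependence with strong error control\\ and the optimal recovery boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A post-hoc test for local dependence marks the pairs of quantiles at which two random variables are positively or negatively dependent. The critical surfaces of Ćmiel and Gibas are guaranteed to control the probability of a false mark only when the variables are independent. We show that in a heteroscedastic regression model they produce a mark of the wrong sign with probability tending to one.

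We construct rank-based critical surfaces for which, at every sample size and for every copula, all marks are correct with probability at least $1-\alpha$. We also replace consistency at a fixed point by simultaneous recovery under finite-sample conditions. The resolution is $n^{-1/2}$ inside the unit square, and in its corners the test attains the exact minimax boundary. For bounded copula densities this boundary is $4\sqrt{\log\log n/n}$. A second term, whose constant is also sharp, appears when the mass is allowed to concentrate.
\end{abstract}

\begin{quote}
\textit{Keywords}: Critical surfaces; Local dependence; Familywise error rate; Quantile dependence function; Copula.
\end{quote}

\tableofcontents

\section{Introduction}

Independence is among the first assumptions examined in a statistical analysis. Its rejection raises a second question: for which values of the variables does it fail, and in which direction? An answer consists of many statements, and it is useful only if they can be trusted together.

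Several methods study dependence locally. \citet{JK} draw maps of a kernel estimate of a local dependence function. \citet{MM} scan the sample space with Fisher's exact test, and \citet{Zh} uses binary expansions. We work with the quantile dependence function $q$ of \citet{Le}. For this function \citet{CL} give acceptance regions whose level is controlled separately in each cell of a grid.

The closest work is that of \citet{CG}. They test at all pairs of empirical quantiles, using a common local level chosen so that the overall level under independence is $\alpha$. Their main theorem states that this level is kept, that the global test is consistent, and that each fixed point with $q\ne0$ receives the correct sign with probability tending to one. The first assertion is familywise error control in the \emph{weak} sense. It gives no protection when the variables are dependent, which is when a post-hoc analysis is wanted. \citet{Me}, who extends such maps to time series, also obtains weak control. He notes that cells with $q=0$ need not have the null variance under an alternative, and leaves \emph{strong} control aside.

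Strong control could be obtained from a band of constant width, using the inequality of \citet{Ki}. Such a band detects nothing within distance of order $n^{-1/2}$ from the edges of the unit square. Weighted limit theorems for the empirical copula \citep{BBV} are asymptotic and require smoothness. Finite-sample bands that shrink in the tails are known for a univariate distribution function \citep{DW,BM}. There, however, the estimation error is distribution-free and no margins have to be estimated.

In this paper each assertion of the theorem of \citet{CG} is strengthened. We keep their statistic but change the surfaces, and we show that a change is necessary. Our test controls false marks and sign errors over the whole square, for every copula and every $n$. It recovers simultaneously all points at which the distribution is far enough from the local null hypothesis in Hellinger distance. In the corners its resolution is minimax, including the constant. To our knowledge no earlier procedure has these properties. The price is conservativeness in moderate samples, which we discuss in Section~\ref{s:alg}.

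Several ingredients are borrowed. Additive corrections for scale come from \citet{DS} and \citet{DW}. Allowing for unknown quantiles through a confidence set follows \citet{BB}. Applying Doob's inequality in one coordinate after the other is due to \citet{Ca}, and Poissonization is a standard tool for multivariate empirical processes \citep{Ei}. The reduction of exact recovery to independent two-point problems is familiar from variable selection \citep{BNST}.

Section~\ref{s:surf} defines the surfaces. Section~\ref{s:test} presents the test and the main results. Section~\ref{s:ex} compares it with the test of \citet{CG}, and Section~\ref{s:alg} deals with implementation. All proofs are in Section~\ref{s:proof}.

\section{Quantile dependence function and critical surfaces}\label{s:surf}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ from a distribution $H$ with continuous margins $F,G$ and copula $C$. Let $R_l,S_l$ be the ranks of $X_l,Y_l$, and put $C_n(u,v)=n^{-1}\sum_l 1(R_l\le nu,\,S_l\le nv)$. We regard $C$ and $C_n$ as distribution functions on the whole plane. For $(u,v)\in(0,1)^2$ let
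\[
q(u,v)=\frac{C(u,v)-uv}{\sqrt{uv(1-u)(1-v)}},\qquad q_n(u,v)=\frac{C_n(u,v)-uv}{\sqrt{uv(1-u)(1-v)}}.
\]
The hypothesis $H_0$ of independence means that $q\equiv0$.

We first recall the construction of \citet{CG}. At each grid point $(i/n,j/n)$, $1\le i,j<n$, the values $L_\eta$ and $U_\eta$ are null quantiles of $q_n$:
\begin{equation}\label{quant}
P_{H_0}(q_n<L_\eta)\le\tfrac\eta2\le P_{H_0}(q_n\le L_\eta),\qquad
P_{H_0}(q_n>U_\eta)\le\tfrac\eta2\le P_{H_0}(q_n\ge U_\eta).
\end{equation}
The local level $\eta_n=\eta_n(\alpha)$ is the supremum of those $\eta\le\alpha$ for which $q_n$ leaves $[L_\eta,U_\eta]$ somewhere on the grid with null probability at most $\alpha$. Bonferroni's inequality gives $\eta_n\ge\alpha/n^2$. The area $D_n^+$ is the union of the squares of side $1/n$ centred at the grid points with $q_n>U_{\eta_n}$. The area $D_n^-$ is defined in the same way from $q_n<L_{\eta_n}$.

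Our surfaces depend on the data. For $r\ge0$, $y\ge4$ and $\beta\in(0,1)$ put
\[
\psi(p,r)=2r\sqrt p+r^2\quad(p\ge0),\qquad r_n(y)=\sqrt{\frac{y+4\log y+6}{2n}},
\]
\[
x_\beta(p)=\log\frac{6\,\ell^2\log^2\ell}{\beta},\quad\text{where }\ell=\log_2\frac8p\quad(0<p\le1).
\]
The function $x_\beta(p)$ exceeds $4$ and decreases in both $p$ and $\beta$. As $p\to0$ it is equivalent to $2\log\log(1/p)$. We write $\log_+=\max(\log,0)$, and use $\vee,\wedge$ for maximum and minimum.

Fix $\alpha\in(0,1)$. For $u\in(0,1/2]$ let $u^*\in[u,2u)$ be the smallest number of the form $2^{-s}$, $s\in\mathbb N$, that is at least $u$, and let
\[
u^\pm=u\pm\psi\big(u,\,r_n(x_\alpha(u)+\log2)\big).
\]
The interval $[u^-,u^+]$ is meant to contain the relative rank of the true $u$-quantile. For $(u,v)\in Q=(0,1/2]^2$ define
\[
\widehat m=2C_n\big((u^*)^+,(v^*)^+\big)+6r_n^2(x_\alpha(uv)),\qquad
\widehat r=r_n\Big(x_\alpha(uv)+\log_+\frac{\widehat m}{uv}\Big).
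\]
The critical surfaces on $Q$ are
\[
\widehat U(u,v)=\frac{\psi(uv,\widehat r)+C_n(u,v)-C_n(u^-,v^-)}{\sqrt{uv(1-u)(1-v)}},\qquad
\widehat L(u,v)=-\frac{\psi(uv,\widehat r)+C_n(u^+,v^+)-C_n(u,v)}{\sqrt{uv(1-u)(1-v)}}.
\]

\begin{remark}
The increments of $C_n$ in these formulas account for the error in the marginal quantiles. The term $\log_+(\widehat m/(uv))$ accounts for a second effect. If much mass lies just outside $[0,u]\times[0,v]$, there can be many nearby quadrants of probability $uv$ with almost independent counts.
\end{remark}

A point outside $Q$ is moved into $Q$ by \emph{reflection}. If $u>1/2$, we replace $X$ by $-X$ and $u$ by $1-u$. If $v>1/2$, we do the same with $Y$ and $v$. Each reflection changes the sign of $C(u,v)-uv$ at the point considered and preserves its absolute value.

\section{The test}\label{s:test}

A point $(u,v)\in Q$ is assigned to $\hD_n^+$ if $q_n>\widehat U$ there, and to $\hD_n^-$ if $q_n<\widehat L$. Equivalently,
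\begin{equation}\label{rule}
\begin{aligned}
(u,v)\in\hD_n^+&\iff C_n(u^-,v^-)>uv+\psi(uv,\widehat r),\\
(u,v)\in\hD_n^-&\iff C_n(u^+,v^+)<uv-\psi(uv,\widehat r).
\end{aligned}
\end{equation}
Any other point is classified from the reflected sample, with the sign reversed once for each reflection. The two areas are disjoint. The global test is $\widehat G_n=1(\hD_n^+\cup\hD_n^-\ne\emptyset)$. We call a point \emph{recovered} if it belongs to $\hD_n^+\cap\{q>0\}$ or to $\hD_n^-\cap\{q<0\}$.

Two quantities describe how difficult it is to recover a point. The first is the distance to the local null hypothesis,
\[
h(u,v)=\inf_P\Big(\int(\sqrt{dH}-\sqrt{dP})^2\Big)^{1/2},
\]
where $P$ ranges over the distributions with continuous margins whose copula equals $uv$ at $(u,v)$. The second is the cost of multiplicity. For $(u,v)\in Q$ put
\[
\gamma(u,v)=1\vee\frac{C(4u,4v)}{uv},\qquad \kappa(u,v)=x_\beta(uv)+\log\big(6\gamma(u,v)\big),\qquad \rho(u,v)=r_n\big(\kappa(u,v)\big),
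\]
and define these functions elsewhere by reflection. Note that $\rho$ is of order $\sqrt{\kappa/n}$.

\begin{theorem}\label{t1}
Let $n\ge1$ and $0<\beta\le\alpha<1$, and let $H$ be any distribution with continuous margins.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$,
\[
\hD_n^+\subset\{q>0\}\quad\text{and}\quad\hD_n^-\subset\{q<0\}.
\]
\item[(b)] With probability at least $1-\beta$, all points $(u,v)$ that satisfy at least one of the following conditions are recovered simultaneously:
\begin{enumerate}
\item[(B1)] $h(u,v)>28\rho(u,v)$;
\item[(B2)] $|C(u,v)-uv|\ge K\sqrt{\log(e/\beta)/n}$, where $K$ is an absolute constant;
\item[(B3)] $(u,v)\in Q$, the copula has a density bounded by $M$, and, with $\rho=\rho(u,v)$,
\[
|q(u,v)|\sqrt{(1-u)(1-v)}\ \ge\ \rho\Big(4+8M(\sqrt u+\sqrt v)+\frac{8\rho}{\sqrt{uv}}\Big).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The three assertions of Theorem~1 of \citet{CG} follow for our test, in a uniform version.

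\begin{corollary}\label{c1}
We have $P_{H_0}(\widehat G_n=1)\le\alpha$. If $\sqrt n\,\varepsilon_n\to\infty$, then
\[
\inf_H P_H\big(\text{every point with }|C(u,v)-uv|\ge\varepsilon_n\text{ is recovered}\big)\to1 .
\]
In particular, $\widehat G_n$ is consistent against every alternative, and each fixed point with $q\neq0$ is recovered with probability tending to one.
\end{corollary}

We now turn to optimality. Let $\Gamma_n$ be a sequence with $\inf_n\Gamma_n>1$ and $\log\Gamma_n=o(\log n)$. Let $\mathcal C_n$ be the class of copulas that satisfy $C(u,v)\le\Gamma_nuv$ on $[0,1]^2$ and have a density bounded by $\Gamma_n^2$. Define a corner window and a boundary by
\[
W_n=\Big\{(u,v)\in Q:\ u\vee v\le\frac1{\Gamma_n^4\log n},\ \ uv\ge\frac{\log^2n}{n}\Big\},\qquad
\tau_n=\sqrt{\frac{8(2\log\log n+\log\Gamma_n)}{n}}.
\]

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(a)] For any $(u,v)$ and $H$, a level $\alpha$ test of the single hypothesis $q(u,v)=0$ has power at most $\alpha+\sqrt n\,h(u,v)$ under $H$.
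\item[(b)] For every $\varepsilon\in(0,1)$, our test with a fixed $\alpha$, or with $\alpha=1/\log\log n$, satisfies
\[
\inf_{C\in\mathcal C_n}P_C\big(\text{every point of }W_n\text{ with }|q|\ge(1+\varepsilon)\tau_n\text{ is recovered}\big)\to1 .
\]
\item[(c)] For every $\varepsilon\in(0,1)$ and any sets $\widetilde D_n$ computed from the sample, even with known margins,
\[
\inf_{C\in\mathcal C_n}P_C\big(W_n\cap\{q\ge(1-\varepsilon)\tau_n\}\subset\widetilde D_n\subset\{q>0\}\big)\to0 .
\]
\end{enumerate}
\end{theorem}

Thus $\tau_n$ is the exact boundary for recovery without false marks. For bounded $\Gamma_n$ it is equivalent to $4\sqrt{\log\log n/n}$. Taking $\Gamma_n\to\infty$ shows that the correction $\log\gamma$ cannot be omitted or multiplied by a smaller constant. The other three corners are covered by reflection.

\begin{remark}
Condition (B1) needs no regularity of $C$. By Theorem~\ref{t2}(a) it is optimal for each individual copula up to a factor of order $\sqrt\kappa$. On a compact subset of $(0,1)^2$ this factor is bounded uniformly in $C$ and $n$. Since $\gamma\le4/(u\vee v)$ on $Q$, it is of order $\sqrt{\log\log(1/(uv))}$ along the edges, away from the corners. The exact constant is established only in the setting of Theorem~\ref{t2}(b,c).
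\end{remark}

\begin{remark}
The procedure also bounds the strength of the dependence. On the event used to prove Theorem~\ref{t1}(a), the value $c=C(u,v)$ satisfies, for all $(u,v)\in Q$,
\begin{equation}\label{band}
C_n(u^-,v^-)-\psi(c\vee uv,\widehat r)\le c\le C_n(u^+,v^+)+\psi(c\vee uv,\widehat r).
\end{equation}
The same holds for the reflected samples. Solving for $c$ gives a simultaneous $1-\alpha$ confidence band for $q$ on $(0,1)^2$.
\end{remark}

\section{Example and comparison of powers}\label{s:ex}

\subsection{Heteroscedastic regression}

The areas $D_n^\pm$ do not satisfy Theorem~\ref{t1}(a), even asymptotically.

\begin{proposition}\label{p1}
Let $Y=XZ$, where $X$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable. For every $\alpha\in(0,1)$, with probability tending to one there is a grid point in $D_n^+\cap\{q<0\}$ or in $D_n^-\cap\{q>0\}$.
\end{proposition}

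A different calibration of non-random surfaces would not give a satisfactory repair. The proof exhibits a grid point with $q<0$, near $(\log^2n/n,1/2)$, at which $q_n$ takes its largest possible value with probability at least $1/2-o(1)$. A non-random upper surface with strong error control at a level $\alpha<1/2$ is therefore, for large $n$, never exceeded at this point, not even when $Y=X$. When $Y=X$, our test recovers the point with probability tending to one. This follows from Lemma~\ref{l1} below, because $\rho^2=o(u)$ there.

\subsection{Comparison of powers}

Inside the square the new test is eventually the more powerful one.

\begin{proposition}\label{p2}
Fix $\alpha\in(0,1)$. Then $\eta_n(\alpha)\to0$, and the following statements hold.
\begin{enumerate}
\item[(a)] If $(u,v)$ is fixed and the copula varies with $n$ so that $\sqrt n\,q(u,v)$ is bounded, then $P((u,v)\in D_n^+\cup D_n^-)\to0$.
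\item[(b)] For each compact $S\subset(0,1)^2$ there is $n_0$ such that, for $n\ge n_0$ and every sample without ties, $D_n^+\cap S\subset\hD_n^+$ and $D_n^-\cap S\subset\hD_n^-$.
\end{enumerate}
\end{proposition}

So the equal-level surfaces have no local power at the scale $n^{-1/2}$. By (B2), ours have power at least $1-\beta$ at a sufficiently large multiple of this scale.

\section{The algorithm}\label{s:alg}

No simulation is required. The test is carried out as follows.
\begin{itemize}
\item Tabulate $C_n$ by cumulative sums, for the sample and for its three reflections. This takes $O(n^2)$ operations.
\item Reflect each point of interest into $Q$, and compute $u^\pm$, $v^\pm$, $\widehat m$ and $\widehat r$.
\item Apply \eqref{rule}, and reverse the sign once for each reflection.
\end{itemize}

The constants are not tuned for small samples. At practical sample sizes our surfaces in the middle of the square are roughly an order of magnitude wider than those of \citet{CG}, and $n_0$ in Proposition~\ref{p2} is very large. Two additions reduce the loss while keeping strong control.

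First, the global test of \citet{CG} can be retained at its full level, with $\hD_n^\pm$ reported only when it rejects. Under $H_0$ an error then requires a global rejection. Under any alternative only a local mark can be false. In both cases the probability of an error is at most $\alpha$.

Second, exact tests can be added on a grid $\mathcal G\times\mathcal G$ with $|\mathcal G|=k$, in the manner of \citet{BB}. For $u\in\mathcal G$ choose a set $I(u)$ that contains a binomial $(n,u)$ variable with probability at least $1-\alpha'/(4k)$. Give $(u,v)$ a sign if the corresponding one-sided Fisher test rejects at level $\alpha'/(4k^2)$ for every table obtained by cutting the ranks at $(i,j)\in I(u)\times I(v)$. The table cut at the true quantiles is multinomial, and its log odds ratio has the sign of $q(u,v)$, so Fisher's test is valid for it. By Bonferroni's inequality the added marks are all correct with probability at least $1-\alpha'$. The enlarged areas have overall level $\alpha+\alpha'$ and still satisfy Theorem~\ref{t1}(b).

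\section{Proofs}\label{s:proof}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c1}}

Let $E_n$ be the empirical distribution function of the points $(F(X_l),G(Y_l))$, and put $A_n(u)=E_n(u,1)$ and $B_n(v)=E_n(1,v)$. Almost surely, $F(X_l)\le u$ if and only if $R_l\le nA_n(u)$, and similarly for $Y_l$. Hence
\begin{equation}\label{ident}
E_n(u,v)=C_n(A_n(u),B_n(v)).
\end{equation}
The probabilistic part of the proof is the following inequality, which is proved in Section~\ref{s:ineq}.

\begin{proposition}\label{p3}
For every copula $C$, every $n$ and every $\beta\in(0,1)$, the following holds with probability at least $1-\beta/4$. For all $a,b\in\{1,\frac12,\frac14,\dots\}$, all $(u,v)\in[0,a]\times[0,b]$ and all $w>0$,
\begin{equation}\label{main}
|E_n(u,v)-C(u,v)|\le\psi\Big(C(u,v)\vee w,\ r_n\Big(x_\beta(ab)+\log_+\frac{C(a,b)}{w}\Big)\Big).
\end{equation}
\end{proposition}

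Let $\Omega_\beta$ be the event that this holds for the sample and for its three reflections. Then $P(\Omega_\beta)\ge1-\beta$. The rest of the argument is deterministic, and by reflection it suffices to consider $(u,v)\in Q$. We shall use the fact that
\begin{equation}\label{mono}
p\mapsto\big(p-\psi(p,r)\big)_+=\big((\sqrt p-r)^2-2r^2\big)_+\quad\text{is nondecreasing.}
\end{equation}

\paragraph{Part (a).}
Work on $\Omega_\alpha$. Inequality \eqref{main} with $(a,b,w)=(u^*,1,u)$ gives $u^-\le A_n(u)\le u^+$. The same bound holds for $B_n$. By \eqref{ident},
\begin{equation}\label{sand}
C_n(u^-,v^-)\le E_n(u,v)\le C_n(u^+,v^+)\qquad\text{for all }(u,v)\in Q.
\end{equation}
Let $m=C(u^*,v^*)$ and $r=r_n(x_\alpha(uv))$. If $m>0$, apply \eqref{main} at the point $(u^*,v^*)$ with $(a,b,w)=(u^*,v^*,m)$. This yields
\[
m\le E_n(u^*,v^*)+2r\sqrt m+r^2\le E_n(u^*,v^*)+m/2+3r^2 .
\]
By \eqref{sand} we get $m\le\widehat m$, which is trivially true if $m=0$ as well.

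Now \eqref{main} with $(a,b,w)=(u^*,v^*,uv)$ gives $|E_n(u,v)-c|\le\psi(c\vee uv,\widehat r)$ for $c=C(u,v)$. Together with \eqref{sand}, this proves \eqref{band}. If $c\le uv$, then \eqref{band} gives $C_n(u^-,v^-)\le uv+\psi(uv,\widehat r)$, so $(u,v)\notin\hD_n^+$. If $c\ge uv$, then \eqref{band} and \eqref{mono} give
\[
C_n(u^+,v^+)\ge\big(c-\psi(c,\widehat r)\big)_+\ge uv-\psi(uv,\widehat r),
\]
so $(u,v)\notin\hD_n^-$. This proves part (a).

\paragraph{Part (b).}
For $(u,v)\in Q$ write $\gamma=\gamma(u,v)$ and $\rho=\rho(u,v)$, and put
\[
\rho_1=r_n(x_\beta(u)+\log4),\quad\rho_2=r_n(x_\beta(v)+\log4),\quad d_1=\rho_1\sqrt u,\quad d_2=\rho_2\sqrt v,\quad\Delta=4\rho\sqrt{uv}+8\rho^2 .
\]
Note that $\rho_1,\rho_2\le\rho$.

\begin{lemma}\label{l1}
On $\Omega_\beta$ the following holds for all $(u,v)\in Q$ with $\rho_1\le\sqrt u/8$ and $\rho_2\le\sqrt v/8$. If $C(u-5d_1,v-5d_2)\ge uv+\Delta$, then $(u,v)\in\hD_n^+$. If $C(u+5d_1,v+5d_2)\le uv-\Delta$, then $(u,v)\in\hD_n^-$.
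\end{lemma}

\begin{proof}
Apply \eqref{main} with $(a,b,w)=(2u^*,1,u)$ and with $(a,b,w)=(2u^*,2v^*,uv)$. For $0\le u'\le2u^*$ and $0\le v'\le2v^*$ we obtain
\begin{align}
|A_n(u')-u'|&\le\psi(u'\vee u,\rho_1),\label{marg}\\
|E_n(u',v')-C(u',v')|&\le\psi(C(u',v')\vee uv,\rho).\label{joint}
\end{align}
Since $\beta\le\alpha$, we have $|u^\pm-u|\le\psi(u,\rho_1)\le\frac{17}8d_1$. Moreover $u+5d_1\le\frac{13}8u$, and so $\psi(u+5d_1,\rho_1)\le\frac{23}8d_1$. Thus \eqref{marg} gives
\begin{equation}\label{shift}
A_n(u-5d_1)\le u^-,\qquad A_n(u+5d_1)\ge u^+ .
\end{equation}
It also gives
\[
A_n(2u^*)\ge\Big(2-\frac{\sqrt2}4-\frac1{64}\Big)u^*\ge\frac{81}{64}u^*\ge(u^*)^+ .
\]
The same bounds hold for $B_n$. By \eqref{ident} and \eqref{joint},
\[
\widehat m\le2E_n(2u^*,2v^*)+6\rho^2\le2(\sqrt{\gamma uv}+\rho)^2+6\rho^2\le4\gamma uv+10\rho^2 .
\]
Either hypothesis of the lemma implies $8\rho^2\le\Delta\le\gamma uv$. Hence $\widehat m\le6\gamma uv$, and therefore $\widehat r\le\rho$.

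Under the first hypothesis, use \eqref{ident}, \eqref{shift}, \eqref{joint} and \eqref{mono}, together with $\sqrt{uv+\Delta}\le\sqrt{uv}+\sqrt8\rho$. They give
\[
C_n(u^-,v^-)\ge uv+\Delta-\psi(uv+\Delta,\rho)\ge uv+2\rho\sqrt{uv}+(7-2\sqrt8)\rho^2>uv+\psi(uv,\rho).
\]
Under the second hypothesis, \eqref{ident}, \eqref{shift} and \eqref{joint} give
\[
C_n(u^+,v^+)\le uv-\Delta+\psi(uv,\rho)<uv-\psi(uv,\rho).
\]
The claims follow from \eqref{rule}.
\end{proof}

\emph{Condition} (B1). For $(u',v')\in(0,1)^2$ let $p_1,\dots,p_4$ be the $H$-probabilities of the four quadrants with vertex $(F^{-1}(u'),G^{-1}(v'))$, ordered so that
\[
(p_1,\dots,p_4)=(c',\ u'-c',\ v'-c',\ 1-u'-v'+c'),\qquad c'=C(u',v').
\]
Let $(\pi_1,\dots,\pi_4)=(uv,\,u(1-v),\,(1-u)v,\,(1-u)(1-v))$. Rescale $H$ on each quadrant so that its mass becomes $\pi_k$. If $p_k=0$, spread the mass $\pi_k$ over that quadrant with any density. The new distribution has continuous margins, and by Sklar's theorem its copula equals $uv$ at $(u,v)$. Therefore
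\begin{equation}\label{hell}
h^2(u,v)\le\sum_{k=1}^4(\sqrt{p_k}-\sqrt{\pi_k})^2\le\sum_{k=1}^4\min\Big\{|p_k-\pi_k|,\ \frac{(p_k-\pi_k)^2}{\pi_k}\Big\}.
\end{equation}

Suppose that $\Omega_\beta$ occurs and $(u,v)$ is not recovered. We show that $h\le28\rho$. If $q(u,v)=0$, then $h=0$. If $u\wedge v<64\rho^2$, take $(u',v')=(u,v)$. Then $h^2\le4|C(u,v)-uv|\le4(u\wedge v)\le256\rho^2$.

In the remaining case Lemma~\ref{l1} applies, and its hypothesis for the sign of $q(u,v)$ must fail. Since $C$ is continuous, the segment from $(u,v)$ to the corresponding shifted point contains a point $(u',v')$ with
\[
|u'-u|\le5\rho\sqrt u,\qquad|v'-v|\le5\rho\sqrt v,\qquad|c'-uv|\le\Delta .
\]
Here $\Delta\le4\rho\sqrt{u\wedge v}$, because $u,v\le1/2$ and $8\rho\le\sqrt{u\wedge v}$. We bound the four terms of \eqref{hell}.
\begin{itemize}
\item The first is at most $\min\{\Delta,\Delta^2/(uv)\}\le36\rho^2$, as one sees by considering $\sqrt{uv}<4\rho$ and $\sqrt{uv}\ge4\rho$ separately.
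\item The second is at most $162\rho^2$, since $|p_2-\pi_2|\le9\rho\sqrt u$ and $\pi_2\ge u/2$. The same bound holds for the third.
\item The fourth is at most $392\rho^2$, since $|p_4-\pi_4|\le14\rho/\sqrt2$ and $\pi_4\ge1/4$.
\end{itemize}
Their sum is at most $752\rho^2<(28\rho)^2$.

\emph{Condition} (B2). Since $\gamma\le1/(uv)$, there is an absolute constant $K_0$ such that, with $\delta=K_0\sqrt{\log(e/\beta)/n}$,
\[
\rho^2\le\delta^2\log\frac e{uv},\qquad\rho_1^2\le\delta^2\log\frac eu,\qquad\rho_2^2\le\delta^2\log\frac ev .
\]
As $p\log(e/p)\le1$ on $(0,1]$, each of $d_1$, $d_2$ and $\rho\sqrt{uv}$ is at most $\delta$, and $\rho^2(u\wedge v)\le2\delta^2$. Take $K=16K_0$. Then (B2) implies $u\wedge v\ge|C(u,v)-uv|\ge16\delta$. It follows that $\rho_1/\sqrt u$ and $\rho_2/\sqrt v$ are at most $1/16$, and that $8\rho^2\le\delta$. Hence $\Delta+5d_1+5d_2\le15\delta$. A copula is $1$-Lipschitz in each argument, so Lemma~\ref{l1} shows that the point is recovered.

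\emph{Condition} (B3). This condition can be written as
\[
|C(u,v)-uv|\ge\Delta+8M\rho\sqrt{uv}\,(\sqrt u+\sqrt v).
\]
The left side is at most $Muv$, so $\rho\le\sqrt{u\wedge v}/8$. Either shift in Lemma~\ref{l1} changes the area of $[0,u]\times[0,v]$ by at most
\[
5\rho\sqrt{uv}\,(\sqrt u+\sqrt v)+25\rho^2\sqrt{uv}\le8\rho\sqrt{uv}\,(\sqrt u+\sqrt v).
\]
It changes $C$ by at most $M$ times this amount, so Lemma~\ref{l1} applies again. Theorem~\ref{t1} is proved.

The first assertion of Corollary~\ref{c1} is part (a) with $q\equiv0$. The second follows from (B2) with $\beta=\beta_n\to0$ so slowly that $K\sqrt{\log(e/\beta_n)/n}\le\varepsilon_n$. \qed

\subsection{Proof of Proposition \ref{p3}}\label{s:ineq}

Fix a rectangle $\mathcal R=[0,a]\times[0,b]$ and put $m=C(a,b)$. We may assume $m>0$, since otherwise $E_n=C=0$ on $\mathcal R$ almost surely.

\begin{lemma}\label{l2}
For all $\sigma,r>0$, outside an event of probability at most $(7+54\,n\sigma^2m)e^{-2nr^2}$,
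\[
|E_n-C|\le\sigma C+r^2/\sigma+r^2\quad\text{on }\mathcal R .
\]
\end{lemma}

\begin{proof}
Consider first a Poisson process with intensity measure $nC$, and let $N(u,v)$ be the number of its points in $[0,u]\times[0,v]$. For $|\lambda|\le2$ put
\[
\mathcal M(u,v)=\exp\{\lambda N(u,v)-n(e^\lambda-1)C(u,v)\}.
\]
Restrict $(u,v)$ to a finite product grid containing the corners of $\mathcal R$. For each $v$, the process $u\mapsto\mathcal M(u,v)$ is a martingale with respect to the points in $[0,u]\times[0,1]$. Hence $\max_v\mathcal M(u,v)$ is a submartingale in $u$, and Doob's inequality gives
\[
P\big(\max_{u,v}\mathcal M(u,v)>e^y\big)\le e^{-y}\,\E\mathcal M^*,\qquad\text{where }\mathcal M^*=\max_v\mathcal M(a,v).
\]
The process $v\mapsto\mathcal M(a,v)$ is a martingale starting at $1$. Denote its final value by $\mathcal M_1$. Integrating Doob's inequality $sP(\mathcal M^*\ge s)\le\E[\mathcal M_11(\mathcal M^*\ge s)]$ against $ds/s$ over $s\ge1$, and using $\log z\le z/e$, we get
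\[
\E\mathcal M^*\le1+\E[\mathcal M_1\log\mathcal M^*]\le1+\E[\mathcal M_1\log\mathcal M_1]+\E\mathcal M^*/e .
\]
Here $\E\mathcal M^*<\infty$ because the grid is finite. Furthermore,
\[
\E[\mathcal M_1\log\mathcal M_1]=nm(\lambda e^\lambda-e^\lambda+1)=nm\sum_{k\ge2}\frac{(k-1)\lambda^k}{k!}\le nm\,\frac{(e^2+1)\lambda^2}4 .
\]
Refining the grid and using right continuity, we obtain
\begin{equation}\label{cair}
P\big(\sup_{\mathcal R}\mathcal M>e^y\big)\le\frac e{e-1}\Big(1+\frac{e^2+1}4\,nm\lambda^2\Big)e^{-y}.
\end{equation}

Let $t=\sigma/(1+\sigma)$, so that $t\le\sigma$, $1+\sigma=1/(1-t)$ and $1/\sigma+1=1/t$. Suppose that $N/n>(1+\sigma)C+r^2/t$ at some point of $\mathcal R$. Since $e^{2t}-1\le2t/(1-t)$, we have $\mathcal M>e^{2nr^2}$ at this point for $\lambda=2t$. Suppose instead that $N/n<(1-\sigma)C-r^2/t$ at some point. Since $1-e^{-2t}\ge2t(1-t)$, the same conclusion holds for $\lambda=-2t$. So \eqref{cair} with $y=2nr^2$ bounds the probability of each of these two events.

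Finally, realize the Poisson process as the first $\nu$ terms of an i.i.d.\ sequence, where $\nu$ is an independent Poisson variable with mean $n$. The first event is preserved when points are added, and the second when points are removed. Both $P(\nu\ge n)$ and $P(\nu\le n)$ are at least $1/2$, because $n$ is a median of $\nu$ \citep{Ch}. Thus, for a sample of size $n$, each event has at most twice its Poisson probability. It remains to note that $4e/(e-1)<7$ and $4e(e^2+1)/(e-1)<54$.
\end{proof}

Let $x=x_\beta(ab)>4$. We show that \eqref{main} holds on $\mathcal R$, for all $w>0$, with probability at least $1-e^{-x}$. It suffices to treat $C(u,v)\le w\le m$. Indeed, replacing a smaller $w$ by $C(u,v)$, or a larger $w$ by $m$, does not increase the right side of \eqref{main}.

For integers $j\ge0$ and $0\le i<k_j$ define
\[
y_j=x+j,\quad k_j=\lceil\sqrt{y_j}\,\rceil,\quad s_j^2=\frac{y_j+4\log y_j+5}{2n},\quad w_{ji}=me^{-j-i/k_j},\quad\sigma_{ji}=\frac{s_j}{\sqrt{w_{ji}}}.
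\]
Since $y_j\ge4$, we have $2\le k_j\le1.5\sqrt{y_j}$ and $ns_j^2\le1.82\,y_j$. Apply Lemma~\ref{l2} to every pair $(\sigma,r)=(\sigma_{ji},s_j)$. The total exceptional probability is at most
\[
\sum_{j\ge0}k_j\big(7+54\,ns_j^2e^{j+1}\big)e^{-x-j-5}y_j^{-4}
\le405\,e^{-x-5}\sum_{j\ge0}y_j^{-5/2}
\le405\,e^{-x-5}\int_3^\infty y^{-5/2}dy<e^{-x}.
\]
Given $w\in(0,m]$, choose $j,i$ such that $j+i/k_j\le\log(m/w)<j+(i+1)/k_j$. Outside the exceptional event, at every point of $\mathcal R$ with $C\le w$,
\[
|E_n-C|\le s_j\sqrt w\Big(\sqrt{\frac w{w_{ji}}}+\sqrt{\frac{w_{ji}}w}\Big)+s_j^2\le\psi\Big(w,\ s_j\cosh\frac1{2k_j}\Big).
\]
As $\sinh^2z\le1.03z^2$ for $0\le z\le1/4$,
\[
s_j^2\cosh^2\frac1{2k_j}\le s_j^2+\frac{1.82\cdot1.03}{4n}\le s_j^2+\frac1{2n}=r_n^2(y_j)\le r_n^2\Big(x+\log\frac mw\Big).
\]
This is \eqref{main}.

For each integer $\ell\ge3$ there are $\ell-2$ dyadic pairs $(a,b)$ with $\log_2(8/(ab))=\ell$. The sum of $e^{-x_\beta(ab)}$ over all pairs is therefore at most
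\[
\frac\beta6\sum_{\ell\ge3}\frac1{\ell\log^2\ell}\le\frac\beta{6\log2}<\frac\beta4 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

\paragraph{Part (a).}
Let $P$ be as in the definition of $h$. The rejection probability under $P$ is at most $\alpha$. The power under $H$ exceeds it by at most the total variation distance between $H^{\otimes n}$ and $P^{\otimes n}$. This distance is at most $\big(n\int(\sqrt{dH}-\sqrt{dP})^2\big)^{1/2}$. Taking the infimum over $P$ proves the claim.

\paragraph{Part (b).}
Put $\kappa_n=2\log\log n+\log\Gamma_n$, and apply Theorem~\ref{t1}(b) with $\beta=1/\log\log n$ and $M=\Gamma_n^2$. Uniformly on $W_n$ and $\mathcal C_n$ we have $\gamma\le16\Gamma_n$ and $x_\beta(uv)\le(2+o(1))\log\log n$. Hence $4\rho\le(1+o(1))\tau_n$. In addition,
\[
M(\sqrt u+\sqrt v)\le\frac2{\sqrt{\log n}},\qquad\frac\rho{\sqrt{uv}}=O\Big(\frac{\sqrt{\kappa_n}}{\log n}\Big)=o(1),\qquad(1-u)(1-v)\to1 .
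\]
So, for large $n$, condition (B3) holds at all points of $W_n$ with $|q|\ge(1+\varepsilon)\tau_n$.

\paragraph{Part (c).}
We construct $e^{(1+o(1))\kappa_n}$ points at which local dependence can be switched on and off separately. Throughout, $n$ is large and the $o(1)$ terms are uniform in all indices.

\emph{Step 1: the points.} Put
\[
k=1\vee\lfloor\Gamma_n/6\rfloor,\qquad T=(k\log n)^4,\qquad L=\Big\lfloor\frac{\log n}{6\log T}\Big\rfloor,\qquad a_s=n^{-1/6}T^{-s}.
\]
Then $L\to\infty$ and $a_L\ge n^{-1/3}$. Divide $(a_{s+1},a_s]$ into $k$ equal intervals $I_{s,1},\dots,I_{s,k}$, numbered from the left. To each index $b=(s,t,i)$ with $0\le s,t<L$ and $1\le i\le k$ attach the box
\[
I_b\times J_b=I_{s,i}\times I_{t,k+1-i}.
\]
Let $(u_b,v_b)$ be its upper right vertex, and put $p_b=u_bv_b$. These vertices lie in $[n^{-1/3},n^{-1/6}]^2\subset W_n$. Since $i(k+1-i)\ge k$, we have $a_sa_t/k\le p_b\le a_sa_t$. The number $B=kL^2$ of boxes satisfies $B=n^{o(1)}$ and
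\begin{equation}\label{count}
\log B=\log k+2\log\log n-2\log\log T+O(1)=(1+o(1))\kappa_n .
\end{equation}

Each box is either contained in $[0,u_b]\times[0,v_b]$ or disjoint from it. Write $b'\prec b$ if box $b'$ is contained in this quadrant and $b'\ne b$. This is a strict partial order. If $b'=(s',t',i')\prec b$, then $s'\ge s$, $t'\ge t$ and $(s',t')\ne(s,t)$. Therefore
\begin{equation}\label{sparse}
\sum_{b'\prec b}\sqrt{p_{b'}}\le k\sqrt{a_sa_t}\,\big((1-T^{-1/2})^{-2}-1\big)\le3k^{3/2}T^{-1/2}\sqrt{p_b}=o(\sqrt{p_b}).
\end{equation}
It follows that $\sum_{b'\prec b}p_{b'}=o(p_b)$ as well. Let $\delta_b=(1-\varepsilon/2)\tau_n\sqrt{p_b}$, which is $o(p_b)$. Define masses recursively by
\[
\omega_b=p_b+\delta_b-\sum_{b'\prec b}\omega_{b'} .
\]
Induction gives $0<\omega_b\le2p_b$, and hence $\omega_b=(1+o(1))p_b$.

\emph{Step 2: the copulas.} Let $I_0=(0,a_0]$ and $V=(1/2,1]$. Divide $V$ into $B$ equal intervals $V_b$. Denote by $\chi_I$ the uniform density on an interval $I$. For $\theta\in\{0,1\}^B$ put
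\[
f_\theta=1-a_0^2(\chi_{I_0}-\chi_V)\otimes(\chi_{I_0}-\chi_V)+\sum_b\big(\omega_b-(1-\theta_b)\delta_b\big)(\chi_{I_b}-\chi_{V_b})\otimes(\chi_{J_b}-\chi_{V_b}).
\]
Each tensor product has zero margins, so $f_\theta$ has uniform margins. The $4B$ rectangles
\begin{equation}\label{rect}
I_b\times J_b,\qquad I_b\times V_b,\qquad V_b\times J_b,\qquad V_b\times V_b
\end{equation}
are disjoint, and $f_\theta$ is constant on each of them. Because $kBa_0\to0$, the last three rectangles in \eqref{rect} have areas $\mu$ with $p_b=o(\mu)$. Thus $f_\theta=1+o(1)$ outside $I_0^2$. Inside $I_0^2$ the function $f_\theta$ vanishes off the boxes, and on each box it is positive and at most $(1+o(1))k^2$. So $f_\theta$ is the density of a copula $C_\theta$, and $f_\theta\le\Gamma_n^2$.

If $k=1$, then $f_\theta\le\Gamma_n$, and so $C_\theta(u,v)\le\Gamma_nuv$. Let $k\ge2$. The fraction of $I_b$ lying in $[0,u]$ is at most $(u\wedge u_b)/u_b$, and similarly for $J_b$. Hence box $b$ contributes at most $(1+o(1))(u\wedge a_s)(v\wedge a_t)$ to $C_\theta(u,v)$. It contributes nothing unless $a_{s+1}<u$ and $a_{t+1}<v$. Since $\sum_{s:\,a_{s+1}<u}(u\wedge a_s)\le(2+o(1))u$, we obtain
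\[
C_\theta(u,v)\le(1+o(1))(4k+1)uv\le6kuv\le\Gamma_nuv .
\]
In both cases $C_\theta\in\mathcal C_n$.

By the definition of $\omega_b$,
\[
C_\theta(u_b,v_b)-u_bv_b=\theta_b\delta_b-\sum_{b'\prec b}(1-\theta_{b'})\delta_{b'} .
\]
If $\theta_b=0$, then $q(u_b,v_b)\le0$. If $\theta_b=1$, then \eqref{sparse} gives $q(u_b,v_b)\ge(1-\varepsilon)\tau_n$. Consequently, on the event in part (c), $\theta_b=1((u_b,v_b)\in\widetilde D_n)$ for every $b$. It suffices to prove that, under the uniform prior, no estimator identifies $\theta$ with probability bounded away from zero.

\emph{Step 3: the Bayes risk.} We may replace the sample by a Poisson process with intensity $n'f_\theta$, where $n'=n+n^{2/3}$. Indeed, this process has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from $C_\theta$.

In the Poisson model $\theta_b$ affects only the counts $N_1,\dots,N_4$ in the rectangles \eqref{rect}, and the counts for different $b$ are independent. Let $P_0$ and $P_1$ be the probability mass functions of $(N_1,\dots,N_4)$ under $\theta_b=0$ and $\theta_b=1$. The largest probability of identifying $\theta$ is
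\[
\prod_b(1-\mathrm{err}_b)\le\exp\Big(-\sum_b\mathrm{err}_b\Big),\qquad\text{where }\mathrm{err}_b=\tfrac12\sum\min(P_0,P_1).
\]
Write the means of $N_j$ under $P_0$ and $P_1$ as $\lambda_je^{-g_j}$ and $\lambda_je^{g_j}$. They differ by $n'\delta_b$ in absolute value. By Step 2, $\lambda_1=(1+o(1))np_b$, and $np_b=o(\lambda_j)$ for $j>1$. Hence $g_j\to0$, and
\[
\Sigma:=4\sum_j\lambda_jg_j^2=(1+o(1))\frac{n\delta_b^2}{p_b}=(8+o(1))(1-\varepsilon/2)^2\kappa_n .
\]
Let $\bar P$ be the product Poisson law with means $\lambda_j$, and put
\[
\Lambda=\log(P_1/P_0)=2\sum_j(g_jN_j-\lambda_j\sinh g_j).
\]
Then
\[
\min(P_0,P_1)=\sqrt{P_0P_1}\,e^{-|\Lambda|/2}=\exp\Big(-\sum_j\lambda_j(\cosh g_j-1)\Big)\,\bar P\,e^{-|\Lambda|/2}.
\]
The sum in the exponent equals $(1+o(1))\Sigma/8$. Under $\bar P$ the variable $\Lambda$ has mean $o(\Sigma)$ and variance $\Sigma$. Since $\Sigma\to\infty$, Jensen's inequality gives $\mathrm{err}_b\ge\exp(-(1+o(1))\Sigma/8)$. By \eqref{count},
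\[
\sum_b\mathrm{err}_b\ge\exp\big\{\big(1-(1-\varepsilon/2)^2+o(1)\big)\kappa_n\big\}\to\infty .
\]
This proves part (c). \qed

\subsection{Proof of Propositions \ref{p1} and \ref{p2}}

\paragraph{Proposition \ref{p1}.}
Given $X=x$, the distribution function of $Y$ at $y$ is $\Phi(y/x)$. It is strictly increasing in $x$ for $y<0$ and strictly decreasing for $y>0$. Hence $q(u,v)<0$ for $v<1/2$, and $q(u,v)>0$ for $v>1/2$.

Put $i=\lceil\log^2n\rceil$, $j=\lceil n/2\rceil-1$ and $\delta=n^{-3/4}$. Consider the $i$ observations with the smallest values of $X$. With probability tending to one they all have $X\le n^{-7/8}$ and $|Z|\le n^{1/8}$, and hence $|Y|\le\delta$. Also
\[
P(|Y|\le\delta)\le\int_0^1\Big(1\wedge\frac\delta x\Big)dx=\delta\log\frac e\delta .
\]
By Markov's inequality, with probability tending to one at most $n^{1/3}$ observations have $|Y|\le\delta$. On the intersection of these events, the $Y$-ranks of the $i$ selected observations lie within $n^{1/3}$ of $N_0=\#\{l:Y_l\le0\}$.

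The variable $N_0$ is binomial $(n,1/2)$. So each of the disjoint events $N_0<n/2-2n^{1/3}$ and $N_0>n/2+2n^{1/3}$ has probability tending to $1/2$. In the first case $nC_n(i/n,j/n)=i$, which is the largest possible value. Under $H_0$ this value has probability at most
\[
(j/n)^i\le2^{-i}<\frac\alpha{2n^2}\le\frac{\eta_n}2
\]
for large $n$. By \eqref{quant}, $(i/n,j/n)\in D_n^+$, although $q<0$ there. In the second case $C_n(i/n,1-j/n)=0$, and the same bound shows that $(i/n,1-j/n)\in D_n^-$, although $q>0$ there. \qed

\paragraph{Proposition \ref{p2}.}
Under $H_0$ the process $\sqrt n(C_n(u,v)-uv)$ converges weakly in $\ell^\infty([0,1]^2)$ to a continuous centred Gaussian process with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$ \citep{FRW}. Fix $J$, and consider the grid points nearest to $(1/(1+e^j),1/2)$, $j=1,\dots,J$. The values of $\sqrt nq_n$ at these points converge jointly to standard normal variables $Z_j$ with correlations $e^{-|j-j'|/2}$.

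Suppose that $\eta_n>\eta>0$ along a subsequence, and choose $z$ with $1-\Phi(z)<\eta/2$. By the definition of $\eta_n$, there are local levels $\eta_n'>\eta$ whose overall level is at most $\alpha$. By \eqref{quant}, eventually $\sqrt nU_{\eta'_n}\le z$ at the $J$ points. Thus $P(\max_{j\le J}Z_j>z)\le\alpha$ for every $J$. This is impossible, because the $Z_j$ form a stationary ergodic Gaussian sequence. Hence $\eta_n\to0$. By \eqref{quant} and the weak convergence above,
\begin{equation}\label{diverge}
\sqrt n\,U_{\eta_n}\to\infty\quad\text{and}\quad\sqrt n\,L_{\eta_n}\to-\infty
\end{equation}
uniformly over the grid points in any compact subset of $(0,1)^2$.

For every sample without ties,
\begin{equation}\label{lip}
|C_n(u,v)-C_n(u',v')|\le|u-u'|+|v-v'|+2/n .
\end{equation}
By \eqref{ident}, \eqref{lip} and Chebyshev's inequality, $\sqrt n(C_n(u,v)-C(u,v))$ is bounded in probability, uniformly over copulas. With \eqref{diverge} and \eqref{lip} this proves (a).

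On a compact set $S$ the quantities $|u^\pm-u|$, $|v^\pm-v|$ and $\widehat r$ are $O(n^{-1/2})$ uniformly over samples, because $C_n\le1$. A reflection changes $C_n(u,v)-uv$ only by its sign and a term $O(1/n)$. By \eqref{rule} and \eqref{lip}, there is a constant $K_S$ such that every point of $S$ with $\pm\sqrt n(C_n(u,v)-uv)>K_S$ belongs to $\hD_n^\pm$. By \eqref{diverge} and \eqref{lip}, all points of $D_n^\pm\cap S$ satisfy this inequality once $n$ is large. This proves (b). \qed

\end{document}
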